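\documentclass[oribibl]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\ram}{{\sc ram}}
\newcommand{\uwram}{{\sc uw-ram}}

\begin{document}

\title{Tight Bounds for Prefix Sums, Lists and Range Minima in the
Ultra-Wide Word Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Ultra-Wide Word \ram\ computes on $w^2$-bit words and accesses $w$
arbitrary memory cells in one step. It was proposed in part as a way around
the classical lower bounds for dynamic data structures. We determine how far
this goes for three basic problems. Suppose that $w=\Theta(\log n)$.
Our main result is that dynamic prefix sums of $w$-bit integers need
$\Omega(\log\log n)$ query time with the original instruction set, which has
no wide multiplication. The bound allows polylogarithmic update time,
amortization, bounded error and arbitrary precomputed tables. It is tight, and
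it separates this instruction set from the one with multiplication, where
constant time suffices. The problem can be solved with one round of parallel
probes, so the proof must account for the flow of information inside the
processor.
For list representation we give a deterministic structure with
$O(\log\log n)$ query time and amortized update time, using multiplication.
No deterministic structure with polylogarithmic update time has asymptotically
smaller worst-case query time, whatever the instruction set.
Finally, dynamic range minima take constant expected time without
multiplication, against an oblivious adversary. The previous bound was
$O(\log\log\log n)$, deterministically.
\end{abstract}

\section{Introduction}

Farzan, L\'opez-Ortiz, Nicholson and Salinger~\cite{FLNS} introduced the
Ultra-Wide Word \ram\ (\uwram) as a model of a sequential processor with a
very wide arithmetic unit and parallel access to memory. They showed that it
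supports priority queues in constant time. It also supports prefix sums in
constant time, provided that the entries have at most $w/\log n$ bits. Both
problems have superconstant lower bounds in the word-\ram, and the authors
conjectured that the model would get around further lower bounds.

Later work supported the conjecture, but produced an uneven picture. Prefix
sums of full $w$-bit integers take constant time if wide words can be
multiplied, and $O(\log\log n)$ time with the instructions originally
proposed~\cite{BGS-sums}. Dynamic predecessor search takes linear space and
constant time, amortized and expected for updates, again using
multiplication~\cite{BGS-pred}. Dynamic range minima take $O(\log\log\log n)$
time, and Bille, G{\o}rtz, P\'erez-L\'opez and Stordalen~\cite{BGPS} ask
whether that can be improved.

The known lower bounds do not tell us which of these running times are
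necessary. A \uwram\ instruction touches up to $w\ge\log n$ cells, so a bound
on the number of probes must be divided by $w$. This leaves something for
problems that need nearly $\log^2 n$ probes~\cite{Larsen,Ko}. It leaves nothing
for a problem that a balanced search tree can solve. For prefix sums even
counting \emph{rounds} of probes is useless, since a query can fetch everything
it needs with one instruction.

We prove tight bounds by studying two other resources. The first is the amount
of information that the processor can collect from the different parts of a
wide word. The second is the length of a chain of dependent memory accesses.

\subsubsection{Summary of Results}
Let $\log n\le w\le n$, and write
\[
 \lambda=1+\log\frac{\log n}{\log w}.
\]
Thus $\lambda=\Theta(\log\log n)$ for polylogarithmic $w$.

\begin{itemize}
\item Without wide multiplication, dynamic prefix sums of $w$-bit integers have
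query time $\Theta(\lambda)$ for every update time between a suitable constant
and $w^{O(1)}$ (Theorems~\ref{thm:sumlower} and~\ref{thm:sumupper}). The lower
bound holds for amortized, bounded-error data structures and assumes nothing
about how the data is represented. For $w=\Theta(\log n)$ and $b$-bit entries
with $(\log\log n)^3\le b\le w$, the query time is $\Theta(\log b)$.
Consequently, simulating wide multiplication costs a factor of
$\Omega(\log w)$.

\item With multiplication, the list representation problem of Fredman and
Saks~\cite{FS} has a deterministic solution with $O(\lambda)$ query time and
amortized update time. For any instruction set, a deterministic solution with
amortized update time $w^{O(1)}$ has worst-case query time $\Omega(\lambda)$
(Theorems~\ref{thm:listupper} and~\ref{thm:listlower}).

\item For $w=\Theta(\log n)$, dynamic range minima can be maintained in linear
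space and constant expected time per operation, without multiplication. The
answers are always correct, and the time bound holds for operation sequences
chosen independently of the random bits (Theorem~\ref{thm:rmq}).
\end{itemize}

Section~\ref{sec:model} describes the model and the earlier techniques on which
we build. Sections~\ref{sec:sums}, \ref{sec:lists} and~\ref{sec:rmq} treat the
three problems in turn, and Section~\ref{sec:conclusions} lists what remains
open. Routine operations on wide words are collected in
Appendix~\ref{app:subroutines}. Logarithms are binary.

\section{The Ultra-Wide Word-RAM Model}
\label{sec:model}

\subsection{Instruction Sets}

Memory consists of $w$-bit cells with $w$-bit addresses. As usual, $w$ is at
least $\log n$ and large enough to address the data structure. A \emph{wide
word} has $w^2$ bits and is divided into $w$ \emph{blocks} of $w$ bits. A
program has a constant number of ordinary and wide registers.

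The \emph{restricted} \uwram\ is the machine used in~\cite{FLNS}. In addition
to the word-\ram\ instructions it has addition, subtraction, shifts and bitwise
operations on wide words. The instruction \emph{compress} collects one bit from
each block into a single block, and \emph{spread} is its inverse. A wide word
can be loaded from or stored to $w$ consecutive cells. It can also be loaded
from or stored to $w$ cells whose addresses are the blocks of a wide word; this
is a \emph{content access}. Our algorithms use concurrent reads and exclusive
writes. The \emph{multiplication} \uwram\ can in addition multiply wide words
modulo $2^{w^2}$.

\subsection{Lane Programs}

We prove the main lower bound for a stronger machine that is easier to analyze.
A \emph{lane program} produces a sequence of $w$-bit blocks and has a
\emph{public state}. At the start of an operation there are no blocks, and the
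public state consists of the arguments and the random bits. There are four kinds
of steps, the last of which has a parameter $\delta\ge1$.

\begin{itemize}
\item \textbf{Compute:} produce up to $w$ blocks, each an arbitrary function of
at most two earlier blocks.
\item \textbf{Read:} produce up to $w$ blocks, each the content of a cell whose
address is an earlier block.
\item \textbf{Write:} perform up to $w$ writes in a specified order. The address
and the value of each are earlier blocks.
\item \textbf{Publish:} append up to $w$ strings of $\delta$ bits to the public
state, each an arbitrary function of one earlier block.
\end{itemize}

The public state determines, in an arbitrary way, the kind of the next step,
its functions and its operands. It also determines when the program stops and
which block is the output. Only memory persists between operations.

\begin{lemma}
\label{lem:simulation}
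An operation that takes time $t$ on the restricted \uwram\ can be carried out
in $O(t)$ steps by a lane program with $\delta=1$.
\end{lemma}

\begin{proof}
Load the registers from memory at the start and save them at the end. The
public state keeps track of the program counter and of the blocks that make up
each register. Instructions on ordinary words, bitwise instructions and spread
are compute steps. A memory access is a compute step for the addresses followed
by a read or a write. For compress, publish the $w$ bits in question.

For a shift, publish the bits of the shift amount. Each block of the result is
then a known function of two blocks. For an addition, compute for each pair of
blocks whether it generates, propagates or absorbs a carry, and publish these
outcomes in two steps. All carries are now public, so one compute step
finishes. Subtraction is analogous. For a conditional jump, publish the outcomes
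of the blockwise comparisons.\qed
\end{proof}

Lane programs also have concurrent writes, arbitrary operations within a block,
and arbitrary computation on everything that has been published. A larger
$\delta$ accommodates any new instruction whose only unrestricted communication
among blocks consists of $\delta$ bits from each.

\subsection{Relation to Other Lower Bounds}

Both of our lower bounds divide the updates into epochs, following the
chronogram method of Fredman and Saks~\cite{FS}. The bit-reversal order in
Section~\ref{sec:sums} was used for prefix sums by P\u{a}tra\c{s}cu and
Demaine~\cite{PD}, who obtained the optimal bound of $\Omega(\log n)$ probes.
Lower bounds that depend on the instruction set are known for the ordinary
word-\ram, for instance for static dictionaries~\cite{AMRT} and for operations
on single words~\cite{BMM}.

Bounding the number of inputs on which a value depends is a familiar step in
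lower bounds for parallel summation~\cite{Beame}. It does not suffice here.
After one compress, a block can depend on every cell that has been read, and it
has as many bits as the answer. Moreover, the cells need not hold summands at
all, because the data structure chooses their contents. We therefore charge
published bits to epochs and extract a short message concerning one random
epoch. This averaging resembles the symmetrization technique for multiparty
communication~\cite{PVZ}.

The argument for lists is a form of round elimination~\cite{MNSW}. The closest
earlier results that we know for dynamic problems concern non-adaptive data
structures~\cite{BL}.

\section{Dynamic Prefix Sums}
\label{sec:sums}

We maintain an array $A[0..n-1]$ of $b$-bit integers, initially zero, where
$b\le w$. The operation $\mathit{update}(x,\Delta)$ adds $\Delta$ to $A[x]$,
and $\mathit{sum}(x)$ returns $A[0]+\dots+A[x]$. Arithmetic is modulo $2^b$.

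A data structure has \emph{amortized times} $t_u,t_q\ge1$ if every fixed
sequence of $N_u$ updates and $N_q$ queries takes expected time at most
$N_ut_u+N_qt_q$. It has \emph{bounded error} if each query of such a sequence
is answered correctly with probability at least $2/3$. Initialization is free
and may fill the entire memory.

\begin{theorem}
\label{thm:sumlower}
Consider a bounded-error data structure for prefix sums of $b$-bit integers,
implemented by lane programs with parameter $\delta$ and amortized times
$t_u,t_q$. Suppose that $w\ge\max\{b,\log n\}$ and
$L=\log n/\log(wt_u)\ge2$. Then
\[
 t_q=\Omega\left(\log\frac{bL}{w(\delta+\log L)}\right).
\]
In particular, on the restricted \uwram\ with $b=w$ we have
$t_q=\Omega(\log L)$.
\end{theorem}

The idea is as follows. The answer to a query depends on $b$ fresh bits from
each of about $L$ epochs. A fast query cannot route cells of most epochs
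directly to its output block, so these epochs must act through the published
bits. But each published string is computed from cells of few epochs, and a
typical epoch receives far fewer than $b$ published bits.

\subsection{Replaying a Query}

Suppose that the operations preceding a query have been divided into epochs. A
cell \emph{belongs} to the epoch in which it was last written before the query.
Fix one execution of the query. We call its blocks and published strings
\emph{items}, and number them in the order in which they are produced.

Each item has a set of \emph{source cells}, defined inductively.

\begin{enumerate}
\item A computed block or a published string inherits the sources of its
operands.
\item Suppose that a block is read from a cell $c$ that the query has not
written. Its sources are $c$ and the sources of the address block.
\item Suppose that a block is read from a cell that the query has written. It
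inherits the sources of its address block, and those of the address and value
blocks of the last write to that cell.
\end{enumerate}

Nothing is inherited through the public state. By induction, an item produced
in the first $t$ steps has at most $3^t$ sources.

An item is \emph{tainted} by epoch $i$ if one of its sources belongs to that
epoch, and is \emph{clean} otherwise. The \emph{patch} for epoch $i$ lists the
numbers of all tainted items and the values of the tainted published strings.
It does not contain the values of tainted blocks.

\begin{lemma}
\label{lem:replay}
The values of all clean blocks can be computed from the initial public state,
the patch for epoch $i$, and any memory image that is correct on the cells not
belonging to epoch $i$.
\end{lemma}

\begin{proof}
Simulate the query step by step, maintaining the public state and the values of
the clean blocks. The public state determines the next step, and the patch says
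which of its items are clean. Apply a write to the image only if its address
and value blocks are both clean. Every simulated write is therefore a write of
the real execution.

A clean computed block and a clean published string have clean operands, so we
can evaluate them. Tainted published strings are in the patch.

Now consider a clean block read from a cell $c$. Its address block is clean, so
we know $c$. If the real query has not written $c$, then neither has the
simulation. In this case $c$ is a source of the block, so it does not belong to
epoch $i$ and the image is correct there. If the real query has written $c$,
then its last write to $c$ had a clean address and a clean value. The simulation
performed that write and no later write to $c$. In both cases the image supplies
the right value.\qed
\end{proof}

\subsection{The Lower Bound}

We now prove Theorem~\ref{thm:sumlower}. Since $L\le w$, the claim is trivial
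unless $t_q\le w$, $b>20$, and $L$ exceeds a large constant. By using only a
prefix of the array we may assume that $n$ is a power of two.

\subsubsection{The Operations}
Let $z=\lceil t_u\rceil$. The sequence consists of $2n$ \emph{phases}. Phase
$\tau$ adds a uniformly random $b$-bit integer to the entry whose index is the
bit reversal of $\tau\bmod n$. It then asks $z$ uniformly random queries. All
choices are independent. The expected total number of steps is at most
$4nzt_q$.

Select one of the $nz$ queries in the last $n$ phases uniformly at random, and
let $x$ be its argument. Its expected number of steps is at most $4t_q$.

Let $\beta$ be the least power of two with $\beta\ge320zw^3$, and let $\ell$ be
the largest integer with $2\beta^\ell\le n$. Then $\ell=\Theta(L)$. Epoch $0$
is the part of the selected phase that precedes the selected query. For
$1\le i\le\ell$, epoch $i$ consists of the $\beta^i$ phases just before epoch
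$i-1$. Choose $i\in\{1,\dots,\ell\}$ uniformly, independently of everything
else, and put $N=\beta^i$.

Let $Z$ consist of all random choices other than $x$ and the increments of
epoch $i$. In particular, $Z$ includes $i$, the position of the selected query
in the sequence, and the random bits of the data structure. It determines the
memory before epoch $i$.

List the addresses and final contents of the cells written in epochs
$i-1,\dots,0$. These epochs lie in a window of at most $2\beta^{i-1}$ phases,
and any given phase lies in the window with probability at most
$2\beta^{i-1}/n$. They therefore contain at most $8zt_q\beta^{i-1}$ steps in
expectation. Each step contributes at most $2w^2$ bits to the list, so its
expected length is at most
\[
 16zt_qw^2\beta^{i-1}\le N/20 .
\]
Let $C$ be this list if it has at most $N$ bits, and the empty string otherwise.

\subsubsection{The Answer Is Unpredictable}
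Order the updates of epoch $i$ by array position, and let $S_j$ be the sum of
the first $j$ increments. Let $J$ be the number of these positions that are at
most $x$. The correct answer is $S_J$ plus a quantity determined by $Z$ and $x$.

Fix $Z$. The sums $S_1,\dots,S_N$ are independent and uniform, and $x$ is
independent of the tuple $(S_1,\dots,S_N,C)$. By the bit-reversal order, the
epoch updates one position in each of the $N$ aligned intervals of length
$n/N$. Hence $\Pr[J=j]\le2/N$ for every $j$. Subadditivity of entropy gives
\[
 \sum_{j=1}^N\bigl(b-H(S_j\mid C)\bigr)\le H(C)\le N+1 .
\]
The term for $j=0$ is $b$, and $(2/N)(b+N+1)\le3$. Averaging over $Z$, we obtain
\begin{equation}
\label{eq:entropy}
 H(S_J\mid C,x,Z)\ge b-3 .
\end{equation}

\subsubsection{A Fast Query Predicts It}
Let $t=\lceil80t_q\rceil$, and suppose for a contradiction that
\begin{equation}
\label{eq:fast}
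 40\cdot3^t\,t\,w\,(\delta+\log\ell)\le b\,\ell .
\end{equation}
In particular $3^t/\ell\le1/40$. Put $k=20\cdot3^t\,tw/\ell$.

The first $t$ steps of the selected query produce at most $tw$ items, and each
is tainted by at most $3^t$ epochs. The execution does not depend on $i$. Hence
at most $k/20$ of these items are tainted by epoch $i$ in expectation. Consider
the following five events.

\begin{enumerate}
\item The answer is wrong. This has probability at most $1/3$.
\item The query takes more than $t$ steps.
\item The list of recently written cells has more than $N$ bits.
\item More than $k$ items of the first $t$ steps are tainted.
\item The query stops within $t$ steps with a tainted output. This has
probability at most $3^t/\ell\le1/40$.
\end{enumerate}

By Markov's inequality, events 2, 3 and 4 each have probability at most $1/20$.
So with probability greater than $2/5$, none of the five occurs.

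Form a memory image by applying $C$ to the memory before epoch $i$. When none of
the events occurs, the image satisfies the hypothesis of
Lemma~\ref{lem:replay}. Replaying the query with the true patch then gives the
correct answer, and hence $S_J$.

We do not know the true patch, but we can try all patches that name at most $k$
of $tw$ items. Since $k\le tw$, their number is at most
\[
 \left(\frac{e\,tw}{k}\right)^{k}2^{\delta k}
 \le\bigl(\ell\,2^\delta\bigr)^k\le2^{b/2},
\]
where the last inequality is~(\ref{eq:fast}). Thus $(C,x,Z)$ determines a set of
at most $2^{b/2}$ values that contains $S_J$ with probability at least $2/5$.
It follows that
\[
 H(S_J\mid C,x,Z)\le1+\frac25\cdot\frac b2+\frac35\,b=b+1-\frac b5 .
\]
As $b>20$, this contradicts~(\ref{eq:entropy}). So~(\ref{eq:fast}) is false, and
taking logarithms proves the first claim of Theorem~\ref{thm:sumlower}. The
second follows from Lemma~\ref{lem:simulation}.\qed

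\subsection{A Matching Data Structure}

For polylogarithmic $w$, the structure of Bille, G{\o}rtz and
Skjoldjensen~\cite{BGS-sums} already matches the query bound for full words.
The following variant of the standard tree solution matches it for larger $w$
as well, and has constant update time.

Divide the array into groups of $w$ entries, and store the $w$ local prefix sums
of each group consecutively. Over the groups build a tree of degree
$B=\max\{2,\lfloor w/\log n\rfloor\}$ and height
$h\le\lceil\log n/\log B\rceil$. Each node stores the sum of the entries below
its left siblings. An update changes at most $(B-1)h\le w$ node values, and a
query needs $h$ of them. For each group we precompute both lists of addresses as
wide words. The first is padded with distinct scratch cells and the second with
a cell that holds zero. The total space is $O(n)$.

An update reads the node values with one content access, adds $\Delta$ to every
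block, and writes them back. A masked addition updates the local prefix sums.

A query reads its $h$ node values, adds them in $\lceil\log h\rceil$ rounds of
shifting and blockwise addition, and adds one local prefix sum. We have
$\log h=O(\lambda)$. Indeed, $\log B=\Omega(\log w)$ if $w\ge\log^2n$, and
$\lambda=\Omega(\log\log n)$ otherwise.

With multiplication the rounds are unnecessary, as in~\cite{BGS-sums}. Separate
the low and high halves of the blocks to avoid overflow, and multiply each
resulting wide word by $\sum_{j<w}2^{jw}$. The last block of the product is the
sum of all blocks.

Finally, suppose that $w=\Theta(\log n)$ and the entries have $b$ bits. After
$O(1+\log b)$ rounds, the remaining partial sums have at most $w$ bits in total.
Copy each into $b$ blocks, test a different bit in each copy, and compress. The
answer is the sum of the contributions of $O(1)$ pieces of this word, which we
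look up in tables of size $O(\sqrt n)$. We obtain the following result.

\begin{theorem}
\label{thm:sumupper}
For $\log n\le w\le n$, dynamic prefix sums can be maintained deterministically
in $O(n)$ words with $O(1)$ worst-case update time. Queries take $O(\lambda)$
time on the restricted \uwram\ and $O(1)$ time on the multiplication \uwram.
For $w=\Theta(\log n)$ and $b$-bit entries, they take $O(1+\log b)$ time on the
restricted \uwram.
\end{theorem}

If $t_u=w^{O(1)}$, then $L=\Theta(\log n/\log w)$, so
Theorem~\ref{thm:sumlower} gives $\Omega(\lambda)$ for $b=w$. If also
$w=\Theta(\log n)$, it gives $\Omega(\log(b/(\log\log n)^2))$, which is
$\Omega(\log b)$ for $b\ge(\log\log n)^3$. Taking $b=w$ and
$n=2^{\lfloor w/2\rfloor}$ separates the two instruction sets.

\begin{corollary}
Every on-line simulation of the multiplication \uwram\ by the restricted
\uwram\ has slowdown $\Omega(\log w)$, even with randomization and arbitrary
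precomputed tables. The same holds for simulations by lane programs with
$\delta\le w^{1-\varepsilon}$, for any fixed $\varepsilon>0$.
\end{corollary}

\section{List Representation}
\label{sec:lists}

The list representation problem is to maintain a list of at most $n$ words. An
update inserts or deletes an element at a given position, and a query returns
the element at a given position. For polylogarithmic $w$, its amortized
word-\ram\ complexity is $\Theta(\log n/\log\log n)$~\cite{FS,Dietz}. We show
that wide words improve this exponentially, but that no instruction set brings
a deterministic solution down to constant time.

\subsection{The Data Structure}

We use a tree whose subtree sizes decrease doubly exponentially, as in
exponential search trees~\cite{Andersson}. At each node we find the right child
from a slightly outdated table, an idea used in~\cite{RRR}.

A sublist that has $N\le40w$ elements when it is built is stored as an array.
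Wide loads and stores support all its operations in constant time. A longer
sublist is represented by a node with parameter
$s=\max\{\lceil\sqrt N\rceil,w\}$. It is cut into pieces of between $s$ and $2s$
elements, which are represented recursively as the children of the node. The
node stores the sizes of its children in the structure of
Theorem~\ref{thm:sumupper}, padded to at least $w$ entries. It also stores a
table that gives, for each multiple of $s$, the child containing that position.
Building a sublist takes $O(N+w)$ time, and the tree has depth $O(\lambda)$.

When a child has received $s/2$ updates, concatenate it with a neighbor, cut the
result into pieces of between $s$ and $2s$ elements, and rebuild these pieces.
Children therefore always have between $s/2$ and $5s/2$ elements. The root is
rebuilt once its number of updates reaches half its initial size. Thus a node
keeps at least half its initial size, and always has at least two children.

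Recompute the table and the prefix sum structure of a node whenever its children
are replaced, and also after every $s$ updates to the node. Each such event
costs $O(s+N/s+w)=O(s)$ time. This is $O(1)$ amortized time per update and per
level.

To locate position $x$, consult the table entry for $\lfloor x/s\rfloor$, or the
last entry if there is none. Every boundary between children has moved by at
most $s$ since the table was computed. The right child is therefore within
$O(1)$ children of the one suggested, and $O(1)$ prefix sum queries find it. An
update follows the same path and changes one child size at each level.

\begin{theorem}
\label{thm:listupper}
For $\log n\le w\le n$, list representation has a deterministic solution on the
multiplication \uwram\ with $O(\lambda)$ worst-case query time and $O(\lambda)$
amortized update time.
\end{theorem}

\subsection{The Lower Bound}

Here computation is free. Suppose that every query consists of at most $r$
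rounds, each of which reads at most $p$ cells. Suppose also that any $m$ updates
starting from the empty list perform at most $um$ writes, where $u\ge1$ is an
integer. A \uwram\ data structure satisfies these conditions with $p=w$,
$r=O(t_q)$ and $u=O(wt_u)$.

\begin{theorem}
\label{thm:listlower}
Every deterministic data structure for list representation that satisfies these
conditions has
\[
 r=\Omega\left(\log\frac{\log n}{\log(puw)}\right).
\]
In particular, on a \uwram\ with any instructions on registers, amortized update
time $w^{O(1)}$ implies worst-case query time $\Omega(\lambda)$.
\end{theorem}

\subsubsection{The Lists}
Put $u'=2^{r+2}u$ and $M=16\cdot32^ru'pw$. We define a hierarchy of sublists,
called \emph{nodes}. A node of level $0$ is one element holding a bit, so its
length is $\sigma_0=1$. For $j\ge1$, let $K_j=M\sigma_{j-1}$. A node of level
$j$ has $K_j^3$ children of level $j-1$ and a \emph{shift}
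$d\in\{0,\dots,K_j-1\}$. It consists of $d\sigma_{j-1}$ dummy elements, then its
children, then $(K_j-d)\sigma_{j-1}$ dummy elements.

Its length $\sigma_j=(K_j^3+K_j)\sigma_{j-1}$ does not depend on the shifts.
Since $2M\sigma_j\le(2M\sigma_{j-1})^4$, we have $\sigma_r\le(2M)^{4^r}$. It
suffices to derive a contradiction from $\sigma_r\le n$.

The final list is one node of level $r$. Let $N_j$ be its number of nodes of
level $j$. We query a node of level $j$ only at the offsets in $Q_j$, where
$Q_0=\{0\}$ and
\[
 Q_j=\bigl\{(\gamma K_j+K_j-1)\sigma_{j-1}+q:
       0\le\gamma<K_j^2,\ q\in Q_{j-1}\bigr\}.
\]
Under shift $d$, such an offset falls at offset $q$ of child number
$\gamma K_j+K_j-1-d$. Each shift thus \emph{selects} $K_j^2$ children, and
different shifts select disjoint sets.

\subsubsection{The Updates}
Epoch $0$ inserts all the bits. Then, for $j=1,\dots,r$, epoch $j$ inserts the
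dummy elements of all nodes of level $j$. There are
$m_j=N_jK_j\sigma_{j-1}$ of these.

To deal with amortization, call a sequence of updates a \emph{detour} if it
restores the list and keeps its length at most $n$. Let $\theta_j=2^{j+1}u$. At
the end of epoch $j$, as long as some detour performs more than $\theta_j$
writes per update, execute the first such detour in a fixed order. The amortized
bound ensures that this stops.

For $j\ge1$, suppose that epoch $j$ performs $c$ writes in all and that its
detours have $m'$ updates. Then $m'\le c/\theta_j$. The entire epoch, followed
by $m_j$ deletions, is a detour from the end of epoch $j-1$. Hence
\[
 c\le\theta_{j-1}(2m_j+m')\le2\theta_{j-1}m_j+c/2,
\]
and so $c\le u'm_j$.

\subsubsection{Eliminating a Round}
A \emph{$j$-choice} specifies all bits and all shifts at levels at most $j$. It
determines the memory after epoch $j$. The \emph{density} of a set of
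$j$-choices is its fraction of all $j$-choices.

\begin{lemma}
\label{lem:rounds}
For every $j\in\{0,\dots,r\}$ there are $a\ge32^{j-r}N_j$ \emph{active} nodes of
level $j$ and a set $D$ of $j$-choices of density at least $2^{1-a}$ with the
following property. For each active node $v$ and each $q\in Q_j$, one fixed
procedure finds the bit at offset $q$ of $v$ for all choices in $D$. It uses $j$
rounds of $p$ reads from the memory after epoch $j$.
\end{lemma}

\begin{proof}
For $j=r$, take the root, all choices, and the query algorithm. We pass from $j$
to $j-1$, writing $K=K_j$ and $\sigma=\sigma_{j-1}$.

Call an assignment of shifts to the nodes of level $j$ a \emph{version}. Call a
$(j-1)$-choice \emph{rich} if at least a $2^{-a}$ fraction of the versions
extend it to a member of $D$. The rich choices have density at least $2^{-a}$.

For each rich choice, pick $K/16$ such versions one after another. We require
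each to give more than half of the active nodes a shift that they did not have
in any earlier version. This is possible: a uniformly random version repeats a
shift at each node independently with probability less than $1/16$, so it
violates the requirement with probability less than $2^a16^{-a/2}=2^{-a}$.

Label the rich choice with three pieces of information.
\begin{enumerate}
\item The versions picked. This takes at most $N_jK^2$ bits.
\item For each of these versions, the addresses and final contents of the cells
written in epoch $j$. This takes at most $N_jK^2\sigma u'w$ bits.
\item The contents, \emph{before} epoch $j$, of all cells that the procedures
read in their first round. Their addresses are fixed and do not depend on the
version. Since $|Q_j|\le K^2\sigma$, this takes at most $N_jK^2\sigma pw$ bits.
\end{enumerate}
Let $D'$ consist of the rich choices with the most common label. Declare a node
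of level $j-1$ active if its parent is active and one of the versions in this
label selects it. The number $a'$ of such nodes satisfies
\[
 a'\ge\frac K{16}\cdot\frac a2\cdot K^2\ge32^{j-1-r}N_{j-1}.
\]
By the choice of $M$, this gives $a'\ge16N_jK^2\sigma u'pw$. That exceeds $a+1$
plus the length of a label, so $D'$ has density at least $2^{1-a'}$.

To query an active child, fix a version that selects it and simulate the
corresponding procedure of its parent. The second and third parts of the label
supply all replies in the first round. In later rounds, a cell written in epoch
$j$ is supplied by the label, and any other cell is read from the memory after
epoch $j-1$. The simulation uses $j-1$ rounds. It is correct because the version
extends every member of $D'$ to a member of $D$.\qed
\end{proof}

For $j=0$ the procedures read nothing. The $a$ active bits are therefore
constant on $D$, so $D$ has density at most $2^{-a}$. This contradicts
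Lemma~\ref{lem:rounds} and proves Theorem~\ref{thm:listlower}.

\section{Dynamic Range Minima}
\label{sec:rmq}

We now maintain an array of $n$ words under assignments to single entries. A
query asks for the minimum of a range $A[i..j]$. Like a prefix sum, the answer
depends on many cells, but most of them can be discarded after publishing only
a few bits about each. We assume $w=\Theta(\log n)$ throughout this section.

Bille et al.~\cite{BGPS} reduce the problem to computing the prefix minima of
$O(w)$ words, which they do deterministically in $O(\log\log w)$ time. We use a
tree of larger degree to shorten the sequence by a factor of $\log w$. This
leaves enough spare blocks to finish in constant expected time.

\subsection{Prefix Minima}

Comparing all pairs of $g$ keys takes $g^2$ blocks and constant time. It gives
the minimum and all prefix minima of the keys, and several sets can be handled
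together (Appendix~\ref{app:subroutines}). We combine this with random sampling,
as is done in parallel algorithms for selection and range
maxima~\cite{Reischuk,BMV}.

\begin{lemma}
\label{lem:prefixmin}
The prefix minima of $O(w/\log w)$ words can be computed on the restricted
\uwram\ in $O(1)$ expected time. The algorithm uses $o(n)$ precomputed words,
some of which are random and independent of the input.
\end{lemma}

\begin{proof}
Divide the sequence into groups of $\lceil\log w\rceil$ keys. Comparing all
pairs within each group takes $O(w)$ blocks. It remains to find the prefix
minima of the group minima, since one blockwise minimum then combines the two
results. Applying this reduction twice leaves $h=O(w/\log^3w)$ keys.

Next we find the minimum of every dyadic interval of these keys. The lengths of
the intervals add up to $O(h\log w)$. For an interval of length $m$, use a
precomputed sample of $\lceil\sqrt m\log w\rceil$ independent uniform positions.
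Find the minimum of the sample by comparing all pairs. Over all intervals this
takes $O(h\log^3w)=O(w)$ blocks.

The probability that more than $3\sqrt m$ keys of the interval are smaller than
the sample minimum is at most $e^{-3\log w}\le w^{-3}$. Unless this happens,
pack those keys together with the sample minimum and compare all pairs again.
Over all intervals this takes $O(h\log w)$ blocks.

Each prefix is a union of $O(\log w)$ dyadic intervals. A last round of
comparisons, with $O(h\log^2w)$ blocks, therefore gives all prefix minima.

With probability $O(w^{-2})$ some interval has too many small keys. We detect
this while packing, and compute the prefix minima by repeated doubling in
$O(\log w)$ time instead.\qed
\end{proof}

\subsection{The Tree}

Let $B=\Theta(w^{1/4})$ be a power of two. Build a $B$-ary tree over the array,
padding each level to a multiple of $B$ with maximal keys. Its height is
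$O(w/\log w)$. Each node stores the minimum of its subtree, which we call its
\emph{key}.

An internal node also stores a \emph{descriptor}. For every pair of children,
this records how their keys compare and the length of their longest common
prefix. A descriptor has $O(B^2\log w)=o(\log n)$ bits. Hence one table lookup
finds a child of smallest key in any given subset of the children. We assign
$O(1)$ blocks to each level of the tree and process all levels simultaneously.

The range $[i,j]$ is covered by its two endpoints and by at most two ranges of
siblings on each level. These are the nodes that lie strictly between the
ancestors of $i$ and $j$ and share a parent with one of them. A query uses the
descriptors to fetch the smallest key of each range, and applies
Lemma~\ref{lem:prefixmin}.

For an update, fetch the smallest key among the siblings of each node on the
path from the updated leaf. Place the new value before this sequence. Its prefix
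minima are the new keys on the path, so Lemma~\ref{lem:prefixmin} computes them.

It remains to repair one descriptor on each level. We use blind search, as in
dynamic fusion nodes~\cite{AFK,PT}. Let $y$ be the new key of a child. The old
descriptor determines the compacted binary trie of the keys of its siblings.
Extract the bits of $y$ at the branching positions of this trie, using $O(1)$
lookups, each indexed by the descriptor, the child's number and a piece of $y$.
Following these bits leads to a sibling key $y'$ that has a longest common
prefix with $y$. Fetch $y'$, compare it with $y$, and find the length $d$ of
that prefix.

Let $v$ be any other sibling key, and let $d'$ be the length of its common
prefix with $y'$. The common prefix of $y$ and $v$ has length $\min\{d,d'\}$. If
$d'<d$, then $y$ compares with $v$ as $y'$ does. Otherwise the maximality of $d$
implies that $y$ compares with $v$ as it does with $y'$. One more lookup
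therefore gives the new descriptor. All tables have $n^{1/2+o(1)}$ entries.

\begin{theorem}
\label{thm:rmq}
For $w=\Theta(\log n)$, dynamic range minima can be maintained on the restricted
\uwram\ in $O(n)$ words. All answers are correct. In every sequence of
operations chosen independently of the random initialization, each operation
takes $O(1)$ expected time.
\end{theorem}

\section{Conclusions}
\label{sec:conclusions}

The three problems considered here are all solved by balanced trees in the
word-\ram, but wide words distinguish them. Prefix sums are limited by
communication among blocks, and multiplication removes that limit.
Deterministic list representation is limited by dependent memory accesses, which
no arithmetic instruction can remove. Range minima avoid both limits when
$w=\Theta(\log n)$ and randomization is allowed.

Several questions remain. We have not determined whether $O(\log\log\log n)$ is
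optimal for \emph{deterministic} range minima. Our lower bound for lists does
not cover randomized data structures. Finally, without multiplication our list
structure takes $O(\lambda^2)$ time, while the lower bound is $\Omega(\lambda)$.

\appendix
\section*{Appendix}
\section{UW-RAM Subroutines}
\label{app:subroutines}

The following routines take constant time on sequences of $O(w)$ blocks in the
restricted model. They use precomputed masks and are based on standard
techniques; see~\cite{FLNS,BGS-sums,BGPS}.

\paragraph{\textbf{Blockwise operations}}
To add, subtract or compare corresponding blocks, treat the even and odd blocks
separately, so that the empty blocks receive carries and test bits. A
subtraction turns test bits into masks, which give blockwise minima and
conditional assignments. A mask for any suffix of the blocks is obtained by
reading at the right offset in an array of $w$ zero words followed by $w$
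all-one words.

\paragraph{\textbf{Rearranging}}
Store a sequence in consecutive cells and perform a content read. This copies or
rearranges its blocks according to any sequence of indices, and in particular
broadcasts a word. To write only selected blocks, direct the others to distinct
scratch cells.

\paragraph{\textbf{Table lookups}}
Let $w=\Theta(\log n)$. Shifts and masks cut every block into $O(1)$ pieces of at
most $\frac12\log n$ bits, and a content read looks up one piece from each block.
This gives, in every block, the number of set bits, the position of the highest
set bit, or a shift by an amount that depends on the block. The last of these
gives the addresses of all ancestors of a leaf in Section~\ref{sec:rmq}.

\paragraph{\textbf{Segments}}
Let $w=\Theta(\log n)$, fix a partition of the blocks into consecutive segments,
and flag some blocks. Compress the flags into $O(1)$ words and broadcast these
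words. After masking and table lookups, each block knows the number of flags in
any fixed part of its segment, and the position of the last such flag. A content
write can then pack the flagged blocks of each segment.

\paragraph{\textbf{Comparing all pairs}}
For $g$ keys, use $g$ segments of $g$ blocks. Flag block $c$ of segment $a$ if
$c<a$ and key $c$ is at most key $a$. Key $a$ is a left-to-right minimum exactly
when its segment has no flag. The prefix minimum at any position is the last
such key at or before that position. Any fixed family of sets with
$\sum g^2=O(w)$ can be processed together.

\end{document}
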